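\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf On the links for which the promotion time\\ cure model can be fitted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the promotion time cure model, and in its extension by \citet{pve18}, the covariates act through a link function. Except for Cox's exponential link, the profile log-likelihood need not be concave. We determine the smooth links for which its global maximum can be found in polynomial time, the number of covariates being arbitrary. When a fixed proportion of the lifetimes is observed, this is possible in either model if and only if the link is log-concave and has a positive second derivative. For all other links, even a very rough approximation is NP-hard. Two further classifications are obtained for the extended model. On arbitrary data, the exponential link is the only tractable one. On data generated by the model itself, the tractable links are the monotone ones. The algorithms are unconditional, and the lower bounds rest on standard hypotheses of complexity theory.
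\end{abstract}

\section{Introduction}

Regression for a censored lifetime $T$ given covariates $X\in\R^d$ is dominated by the model of \citet{cox72},
\[
\mathcal P_1=\big\{S(t|x)=\exp(-\exp(\gamma^Tx)\Lambda(t))\big\},
\]
in which $\gamma$ is a vector and $\Lambda$ an unspecified cumulative hazard. Two properties make it easy to fit. First, $\Lambda$ can be removed from the likelihood in closed form. Second, what remains is log-concave in $\gamma$. The estimator analysed by \citet{ag82} is therefore the one that is computed in practice.

When some subjects are cured, a standard alternative is the promotion time cure model \citep{yt96,cis99},
\[
\mathcal P_2=\big\{S(t|x)=\exp(-\eta(\gamma^Tx)F(t))\big\}.
\]
Here $F$ is an unspecified distribution function, $\eta$ is a given positive link, and the intercept is counted as a coordinate of $\gamma$. Because $F$ has total mass one, the nonparametric maximum likelihood estimator (NPMLE) involves an implicit Lagrange multiplier \citep{zyi06,my08,pev17}. \citet{pve18} pointed to the long computations and the local optima that come with it, and asked whether cure data admit an estimation method as simple as Cox's. They proposed to free the scale, which gives
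\[
\mathcal P_3=\big\{S(t|x)=\exp(-\eta(\gamma^Tx)\theta F(t)),\ \theta>0\big\},
\]
and to choose among several links by comparing maximized likelihoods. (They allow any function $g(\gamma,x)$, but all their examples have the form $\eta(\gamma^Tx)$.) See also \citet{bepv22}.

Model $\mathcal P_3$ restores the first property. Its profile likelihood is the partial likelihood with a general relative risk, known from \citet{thomas81} and \citet{ps83}. It does not restore the second. This matters, because the limit theory and the comparison of links both refer to the global maximum, whereas Newton-type and alternating iterations are local methods. Concavity is known when the baseline is held fixed and the link is suitable \citep{paninski04,lh19}. To our knowledge, with an unknown baseline and a growing number of covariates, neither a polynomial algorithm nor a hardness result is available for any non-exponential link.

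The aim of this paper is to settle, link by link, whether the NPMLE can be computed in polynomial time. For $\mathcal P_3$ the answer is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Data & Tractable if and only if\\
\midrule
arbitrary & $\eta$ is exponential\\
a fixed proportion is uncensored or cured & $\eta''>0$ and $(\log\eta)''\le0$\\
generated by the model & $\eta$ is monotone\\
\bottomrule
\end{tabular}
\end{center}
More precisely, the contributions are these.
\begin{enumerate}[(i)]
\item If $\eta''>0$ and $(\log\eta)''\le0$, the full log-likelihood becomes jointly concave in $\gamma$ and the baseline once the cumulative hazard is fixed at a few time points. Their number depends neither on the sample size nor on the dimension. This gives a global polynomial algorithm for both $\mathcal P_2$ and $\mathcal P_3$, which covers the logistic and probit links.
\item For every other link, it is NP-hard to maximize the log-likelihood of $n$ observations even to within $n^{1-\alpha}$, for any fixed $\alpha\in(0,1)$. This covers the linear relative risk and the fifteen non-exponential links compared in the data analysis of \citet{pve18}.
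\item For the non-exponential links in (i), the best exponent in the running time has order $\log(1/\pi)$ as $\pi\to0$. In $\mathcal P_2$, $\pi$ is the proportion of uncensored subjects. In $\mathcal P_3$, it is the proportion of subjects who are uncensored or cured. Hence $\mathcal P_3$ has a superpolynomial advantage over $\mathcal P_2$, but only when events are rare.
\item If the data follow $\mathcal P_3$, the NPMLE can be computed with high probability for every monotone link, and for no other link.
\end{enumerate}

Section \ref{s2} describes the computational problem and the related literature. The results are stated in Section \ref{s3} and proved in the Appendix.

\section{The data, the estimators, the computational problem}\label{s2}

\subsection{Framework}\label{s21}

The link $\eta$ is a fixed, positive and nonconstant function of class $C^3$ on a compact interval $I$. We assume that $\eta,\eta',\eta''$ can be evaluated in time polynomial in the number of digits. We write $\Gamma=\log\eta$ and call $\eta$ \emph{exponential} if $\Gamma$ is affine. We fix rational numbers $0<\eta_-\le\min(1,\min\eta)$ and $\eta_+\ge\max\eta$. The letters $c$ and $\kappa$ denote small and large positive constants that may change from line to line. They depend only on the link and on the constants $\alpha$ and $C_0$ introduced below. The norm $|\cdot|$ is Euclidean.

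We observe $Y_i=\min(T_i,C_i)$, $\delta_i=\ind\{T_i\le C_i\}$ and $X_i$, for $i=1,\dots,n$. An \emph{instance} consists of such data, with rational covariates and at least one event, and of a rational box $B\subset\R^d$ such that every \emph{index} $\gamma^TX_i$ with $\gamma\in B$ lies in $I$. A side of $B$ may be a single point, which allows for an offset. Only the ranks of the $Y_i$ are used, and ties are permitted. The binary length of the instance is denoted by $N$. Both $n$ and $d$ are unrestricted.

Label the events $k=1,\dots,m$ in chronological order, with times $Y_{(k)}$ and covariates $X_{(k)}$. Put
\[
R_k=\{i:Y_i\ge Y_{(k)}\},\qquad S_k(\gamma)=\sum_{i\in R_k}\eta(\gamma^TX_i).
\]
As usual, the cure threshold is placed at the last event, so a subject is called \emph{cured} if $Y_i>Y_{(m)}$. Define
\[
\pi_2=\frac mn,\qquad \pi_3=\frac{m+\#\{\text{cured subjects}\}}n .
\]

\subsection{Nonparametric maximum likelihood}

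Give the cumulative baseline hazard a jump $\lambda_k>0$ at event $k$. Up to a constant, the log-likelihood is
\[
L(\gamma,\lambda)=\sum_{k=1}^m\big\{\Gamma(\gamma^TX_{(k)})+\log\lambda_k-\lambda_kS_k(\gamma)+1\big\}.
\]
The profile log-likelihood $\ell_3(\gamma)$ of $\mathcal P_3$ is the maximum of $L$ over all $\lambda$. The profile log-likelihood $\ell_2(\gamma)$ of $\mathcal P_2$ is its maximum subject to $\sum_k\lambda_k=1$. For $\omega>0$, let
\[
T_k=S_k(\gamma)-S_m(\gamma)+\omega,\qquad
G(\gamma,\omega)=\sum_{k=1}^m\big\{\Gamma(\gamma^TX_{(k)})-\log T_k\big\}+\omega-S_m(\gamma).
\]
From now on the symbol $T_k$ has this meaning. The inequality $\log x\le x-1$ gives
\begin{equation}\label{profile}
\ell_3(\gamma)=\sum_{k=1}^m\log\frac{\eta(\gamma^TX_{(k)})}{S_k(\gamma)}=G(\gamma,S_m(\gamma)),
\qquad \ell_2(\gamma)=\min_{\omega>0}G(\gamma,\omega).
\end{equation}
Up to constants, these are the criteria of \citet{pve18}. In both models the optimal jumps are $\lambda_k=1/T_k$. In $\mathcal P_2$ the minimizing $\omega$ solves $\sum_k1/T_k=1$. Hence, if $m_0$ is the number of events at time $Y_{(m)}$,
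\begin{equation}\label{omega}
m_0\le\omega\le m .
\end{equation}

A point $\gamma\in B$ is an \emph{$\e$-NPMLE} of $\mathcal P_j$ if $\ell_j(\gamma)\ge\sup_B\ell_j-\e$. The log-likelihood is not divided by $n$, so $\e=o(1)$ is the accuracy needed for inference. We call the model \emph{tractable} on a class of instances if an $\e$-NPMLE can be computed on that class in time polynomial in $N$ and $1/\e$.

We use the ellipsoid method in the following form. A concave Lipschitz function whose values and gradients are efficiently computable can be maximized to accuracy $\e$ over a rational polytope, in time polynomial in the input length and $\log(1/\e)$ \citep{gls88}. Our lower bounds use one of three hypotheses: $\mathrm P\ne\mathrm{NP}$, $\mathrm{RP}\ne\mathrm{NP}$, or the exponential time hypothesis (ETH) of \citet{ip01}. The last one says that, for some $c_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$.

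\subsection{Link with other optimization problems}

For known $\lambda$, the function $L$ is a point process log-likelihood. \citet{paninski04} observed that it is concave in $\gamma$ when $\eta$ is convex and log-concave. With an unknown baseline this gives only separate concavity, and Example \ref{ex:lin} shows that this is not enough.

Searching a grid in a few nonconvex directions, and solving a convex program in the others, goes back at least to \citet{vavasis92} for quadratic programs. Corresponding hardness results are due to \citet{pv91} and \citet{kkw15}. Our reduction is in their spirit and uses the standard device of grouping Boolean variables. What has to be found here is the number of nonconvex directions that nested risk sets can produce for a given link.

Fitting a single sigmoidal neuron is NP-hard \citep{sima02}. For well-specified monotone regression, on the other hand, there is a convex surrogate loss \citep{ahw96,kkks11}. We apply that surrogate on a short time window, where the baseline reduces to one number. Our lower bound for non-monotone links uses a two-valued ambiguity, as does the proof that phase retrieval is hard \citep{fmnw14}.

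\section{Complexity}\label{s3}

\subsection{A global algorithm}

The relevant condition on the link is the following.
\begin{enumerate}[(H1)]
\item We have $\eta''>0$ and $\Gamma''\le0$ on $I$.
\end{enumerate}

\begin{theorem}\label{th:alg}
Under (H1), for $j\in\{2,3\}$ and $0<\e\le1$, an $\e$-NPMLE of $\mathcal P_j$ can be computed by a deterministic algorithm in time
\[
(N/\e)^{\kappa\{1+\log(1/\pi_j)\}} .
\]
\end{theorem}

The data need not follow the model, no starting value is required, and nothing is assumed about the conditioning of the design. In an i.i.d.\ sample with $P(\delta=1)>0$, both $\pi_2$ and $\pi_3$ are eventually bounded away from zero, so the running time is polynomial. The constant $\kappa$ may be large, and we make no claim about practical speed.

\begin{example}[logistic and probit links]
The link $\eta(t)=\log(1+e^t)$ gives a logistic cure probability in $\mathcal P_2$. It has $\eta''>0$, and $\Gamma''<0$ reduces to $\log(1+e^t)<e^t$. For the probit link $\eta(t)=-\log(1-\Phi(t))$, the derivative $\eta'$ is the normal hazard, which satisfies $0<\eta''<1$ and $(\log\eta')''=\eta''-1$. Thus $\eta'$ is log-concave, and so is its primitive $\eta$. Both links satisfy (H1) on every compact interval.
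\end{example}

\subsection{Necessity of (H1)}

Fix $\alpha\in(0,1)$ for the rest of the paper.

\begin{theorem}\label{th:np}
Suppose that (H1) fails, and let $j\in\{2,3\}$. It is NP-hard to compute an $n^{1-\alpha}$-NPMLE of $\mathcal P_j$, and also to approximate $\max_B\ell_j$ within $n^{1-\alpha}$. This holds on instances with $B=\{1\}\times[0,1]^{d-1}$ in which at least a third of the subjects are uncensored and at least a third are cured.
\end{theorem}

Thus, if $\mathrm P\ne\mathrm{NP}$ and $0<\pi\le1/3$, model $\mathcal P_j$ is tractable on the instances with $\pi_j\ge\pi$ if and only if (H1) holds. In our lower bounds for $\mathcal P_2$, the intercept is held fixed by $B$ and is absorbed in the offset.

\begin{example}[linear relative risk]\label{ex:lin}
Let $\eta(t)=(1+t)^p$ on $I\subset(-1,\infty)$. Then (H1) holds for every $p>1$ and fails for $p=1$. The linear relative risk model is therefore NP-hard to fit, although $L$ is concave in $\gamma$ and in $\lambda$ separately.
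\end{example}

\begin{example}[modified Cox and sine links]
\citet{pve18} compare the maximized likelihoods for $\Gamma(t)=t^k$ and $\Gamma(t)=\sin(t^k)$, $k=1,\dots,8$. Apart from $\Gamma(t)=t$, each of these has $\Gamma''>0$ at points arbitrarily close to $0$. Theorem \ref{th:np} applies to all fifteen when $0$ is interior to $I$.
\end{example}

\subsection{The role of censored and cured subjects}

The exponent in Theorem \ref{th:alg} has the right order.

\begin{theorem}\label{th:eth}
Assume ETH. Suppose that $\eta$ is not exponential, and let $j\in\{2,3\}$.
\begin{enumerate}[(i)]
\item There is $c>0$ such that, for every sufficiently small $\pi>0$, no algorithm computes an $n^{1-\alpha}$-NPMLE of $\mathcal P_j$ in time $O(N^{c\log(1/\pi)})$ on the instances with $\pi_j\ge\pi$.
\item No algorithm computes an $n^{1-\alpha}$-NPMLE of $\mathcal P_j$ in time $N^{o(\log N)}$ on all instances.
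\end{enumerate}
For $\mathcal P_2$, both statements hold even if at least a third of the subjects are cured.
\end{theorem}

For an exponential link, $\ell_3$ is concave. Under ETH, these are therefore the only links for which $\mathcal P_3$ is tractable on all data. For the other links satisfying (H1), the worst-case cost at fixed accuracy is $N^{\Theta(\log N)}$, because $\pi_j\ge1/n$. For those links, on data in which a third of the subjects are cured, $\mathcal P_3$ is tractable and its submodel $\mathcal P_2$ is not. By Theorem \ref{th:alg}, this separation requires $\pi_2\to0$.

The proofs of Theorems \ref{th:np} and \ref{th:eth} use the faces of $B$. For many links, including the logistic and probit links and $\exp(t^3)$, the data can play the same role.

\begin{proposition}\label{pr:free}
Let $\eta$ be defined on $\R$ and satisfy the assumptions of Section \ref{s21} on all large compact intervals. Suppose that, for some $a>0$ and all large $t$, we have $\eta(t)\ge t^a$ and $\eta(-t)\le t^{-a}$. Consider the computation of an $n^{1-\alpha}$-NPMLE of $\mathcal P_3$ over $B=\{1\}\times\R^{d-1}$, on data in which at least half of the subjects are cured. It is NP-hard if (H1) fails on some compact interval. Under ETH, it cannot be done in time $N^{o(\log N)}$ unless $\eta$ is exponential.
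\end{proposition}

In particular, the boundedness of the indices cannot be dropped from Theorem \ref{th:alg}.

\subsection{Data generated by the model}

Results for arbitrary data are relevant to the comparison of links, since most candidates are then misspecified. When the link is correct, more can be done. Fix $C_0\ge1$, and let $D\ge2$ be a number that may grow with the dimension.
\begin{enumerate}[(H1)]\setcounter{enumi}{1}
\item The observations are i.i.d., and $T$ and $C$ are independent given $X$. The law of $T$ given $X$ belongs to $\mathcal P_3$, with $\gamma_0$ in the relative interior of $B$, $1/C_0\le\theta_0\le C_0$, $F_0$ continuous and $F_0(\tau)=1$. Almost surely, $P(C>\tau|X)\ge1/C_0$, $X$ is rational, and $\gamma^TX\in I$ for all $\gamma\in B$.
\item The quantities $d$, $|X|$ and $\sup_B|\gamma|$ are at most $D$. With $\Delta_\gamma=\Gamma(\gamma^TX)-\Gamma(\gamma_0^TX)$, we have $\var(\Delta_\gamma)\ge|\gamma-\gamma_0|^2/D$ for all $\gamma\in B$.
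\end{enumerate}
These are quantitative forms of the follow-up, identifiability and information conditions of \citet{pve18}.

\begin{theorem}\label{th:model}
\begin{enumerate}[(i)]
\item Suppose that $\eta$ is monotone. There is an algorithm, with running time polynomial in $N$ and $\log(1/\e)$, which returns an $\e$-NPMLE of $\mathcal P_3$ with probability at least $1-1/n$ whenever (H2) and (H3) hold and $n\ge D^\kappa$.
\item Suppose that $\eta$ is not monotone and that $\mathrm{RP}\ne\mathrm{NP}$. For no $A>0$ is there a randomized polynomial algorithm which returns an $n^{1-\alpha}$-NPMLE of $\mathcal P_3$ with probability at least $2/3$ whenever (H2) and (H3) hold and $n\ge D^A$.
\end{enumerate}
\end{theorem}

The proof of (i) shows that, for $\e\le1$, the output is within $(\kappa D\e/n)^{1/2}$ of the exact NPMLE. For a fixed law and $\e\to0$, the two have the same limit distribution. Part (i) covers $\exp(t^3)$ and the linear relative risk. Part (ii) covers $\exp(\sin(t^4))$, the link selected in the data analysis of \citet{pve18}, when $0$ is interior to $I$. It concerns the computation of the estimator, and does not say that predicting $T$ is hard.

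\appendix

\bigskip
\noindent{\Large\bf Appendix}
\medskip

\noindent Section \ref{appA} proves the results of Section \ref{s3} from four auxiliary statements, (B.1) to (B.4). These are established in Section \ref{appB}. The reduction from satisfiability is in Section \ref{appC}.

\section{Proofs of the main results}\label{appA}

\subsection{Proof of Theorem \ref{th:alg}}

Put $r_k=|R_k|$ in $\mathcal P_3$ and $r_k=|R_k|-|R_m|+m_0$ in $\mathcal P_2$. In both cases $m-k+1\le r_k\le n$, and $r_k-r_l=|R_k\setminus R_l|$ for $k\le l$. By (\ref{omega}), for every $\gamma\in B$ the optimal jumps satisfy
\begin{equation}\label{jumps}
\lambda_-:=\frac1{n(1+\eta_+)}\le\lambda_k\le\frac1{\eta_-r_k}.
\end{equation}
Let $\rho\ge1$ be a rational upper bound for $\eta'^2/\eta''$ on $I$. Set $q=\eta_-/(2\rho)$ and $\Lambda^*=16\rho/\eta_-^2$, so that $q\le1/2$ and $\Lambda^*>1$. Write $\Lambda_k=\lambda_1+\dots+\lambda_k$, the empty sum being zero.

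A \emph{plan} is a partition of $\{1,\dots,m\}$ into intervals, together with a prescribed value of $\sum\lambda_k$ on each interval. In $\mathcal P_2$ these values must add up to one. The \emph{polytope} of a plan is the set of $(\gamma,\lambda)$ that have the prescribed sums and satisfy
\[
\gamma\in B,\qquad \lambda_-/2\le\lambda_k\le2/(\eta_-r_k)\quad(k=1,\dots,m).
\]
The plan is \emph{admissible} if each of its intervals $\{a,\dots,b\}$ is of one of three kinds:
\[
\text{(a) } r_b\ge(1-q)r_a;\qquad
\text{(b) } \Lambda_b\le(1+q)\Lambda_{a-1};\qquad
\text{(c) } \Lambda_{a-1}\ge\Lambda^* .
\]
These conditions depend only on the plan. Singletons are of kind (a), and kind (c) cannot occur in $\mathcal P_2$. The key statement is the following.
\begin{quote}
{\bf (B.1)} The function $L$ is concave on the polytope of every admissible plan.
\end{quote}

We show that some short admissible plan is nearly optimal. Let $(\widehat\gamma,\widehat\lambda)$ maximize $L$ in the model considered, and let $h=1/\lceil4n/(\e\lambda_-)\rceil$. Round each $\widehat\lambda_k$ down to a multiple of $h$. In $\mathcal P_2$, add the removed mass, which is at most $mh\le\lambda_-$, to the last jump. Call the result $\lambda$. Its coordinates are multiples of $h$, and by (\ref{jumps}),
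\[
\{1-\e/(4n)\}\widehat\lambda_k\le\lambda_k\le2\widehat\lambda_k .
\]
So $\lambda$ obeys the bounds defining the polytopes. The sum $\sum_k\lambda_kS_k(\widehat\gamma)$ has not increased, because $S_m\le S_k$. Hence $L(\widehat\gamma,\lambda)\ge L(\widehat\gamma,\widehat\lambda)-\e/2$.

We now partition the events. Those with $r_k\ge\pi_jn/4$ form an initial segment, which we split greedily into maximal intervals of kind (a). There are at most $1+q^{-1}\log(4/\pi_j)$ of them.

Suppose that some events remain, and let $a$ be the first. Then $r_m\le r_a<\pi_jn/4$. We have $m\ge3\pi_jn/4$: this is clear in $\mathcal P_2$, and follows from $m+r_m\ge\pi_3n$ in $\mathcal P_3$. Since $m-a+1\le r_a$, we get $a-1\ge\pi_jn/2$, and thus
\[
\Lambda_{a-1}\ge\pi_j/\{4(1+\eta_+)\}.
\]
As long as the cumulative sum is below $\Lambda^*$, take the longest interval of kind (b), possibly empty, and then a singleton. Every such round, except possibly the last, multiplies the cumulative sum by more than $1+q$. If $\Lambda^*$ is reached, the remaining events form one interval of kind (c). Therefore $(\widehat\gamma,\lambda)$ lies in the polytope of an admissible plan with at most $J=\kappa\{1+\log(1/\pi_j)\}$ intervals.

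The algorithm lists all admissible plans with at most $J$ intervals whose prescribed sums are multiples of $h$ not exceeding $2n/\eta_-$. There are at most $(\kappa n^4/\e)^J$ of them. By (B.1), $L$ can be maximized to accuracy $\e/4$ on each nonempty polytope in polynomial time. The algorithm compares the results to accuracy $\e/4$ and keeps the best point $(\gamma,\lambda)$. Then $\ell_j(\gamma)\ge L(\gamma,\lambda)\ge\max_B\ell_j-\e$. \qed

\subsection{Proof of Theorems \ref{th:np} and \ref{th:eth}}\label{appA2}

Consider a data set with rational covariates $X_i=(t_i,w_i)$. Put $f(z)=\ell_j((1,z))$, so that subject $i$ has index $t_i+w_i^Tz$. The subject is \emph{fixed} if $w_i=0$. We call the data set a \emph{template of type $(K,M)$ and size $V\ge2$} if the following conditions hold.
\begin{itemize}
\item Its binary length is at most $V$, the members of $R_m$ are fixed, and all indices lie in $I$ when $|z|\le1/V$.
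\item The derivatives of $f$ of orders one to three have norm at most $V$ when $|z|\le1/V$. The quantities $f(0)$, $g=\nabla f(0)$ and $H=\nabla^2f(0)$ can be computed to accuracy $\xi$ in time polynomial in $V/\xi$.
\item At least $K$ eigenvalues of $H$ are $\ge1/V$, and at least $M$ are $\le-1/V$.
\end{itemize}
For either model and all $K,M\ge1$, the following templates can be built in time polynomial in their size.
\begin{quote}
{\bf (B.2)} If (H1) fails, there is a template of type $(K,M)$ and size $(K+M)^\kappa$ in which at least a third of the subjects are uncensored and at least a third are cured.

{\bf (B.3)} If (H1) holds and $\eta$ is not exponential, there is a template of type $(K,M)$ and size $(2^KM)^\kappa$ with $\pi_3\ge\pi_2\ge2^{-\kappa K}$. For $\mathcal P_2$, half of its subjects are cured.
\end{quote}

Take a 3-SAT formula with $\nu\le Kb$ variables and $s=O(\nu^3)$ clauses, and a template of type $(2K+1,2K+s+1)$ and size $V$. In time $(V2^b)^\kappa$, Lemma \ref{le:red} produces an instance with the same $(Y_i,\delta_i)$ and a number $\e_0\ge(V2^b)^{-\kappa}$. Satisfiability can be decided from an $\e_0$-NPMLE of this instance, or from the value of the maximum to accuracy $\e_0$.

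Let $n_0\le V$ be the number of subjects, and repeat each of them $R$ times. By (\ref{profile}), with $\omega$ replaced by $R\omega$, this turns $\ell_j$ into $R\ell_j-Rm\log R$. All proportions are unchanged. For $R\ge(n_0/\e_0)^{1/\alpha}$ we have $(Rn_0)^{1-\alpha}\le R\e_0$. Thus accuracy $n^{1-\alpha}$ on the replicated instance decides satisfiability, and the whole reduction still takes time $(V2^b)^\kappa$.

For Theorem \ref{th:np}, use (B.2) with $K=\nu$ and $b=1$. The reduction is then polynomial.

For Theorem \ref{th:eth} we may assume (H1). Otherwise Theorem \ref{th:np} applies, and under ETH no NP-hard problem can be solved in time $N^{O(\log N)}$. So we use (B.3).

To prove (ii), take $K=b=\lceil\sqrt\nu\rceil$. The reduction takes time $2^{O(\sqrt\nu)}$, so an algorithm with running time $N^{o(\log N)}$ would decide 3-SAT in time $2^{o(\nu)}$.

To prove (i), take the largest $K$ for which (B.3), with $2K+1$ in place of $K$, guarantees $\pi_2\ge\pi$. For small $\pi$ we have $K\ge c_1\log(1/\pi)$, where $c_1>0$ depends only on the link. Let $b=\lceil\nu/K\rceil$. For fixed $\pi$, the reduction takes time $\nu^{O(1)}2^{\kappa\nu/K}$. An algorithm as in (i) would decide 3-SAT in time $\nu^{O(1)}2^{\kappa\nu(1/K+c/c_1)}$. This contradicts ETH when $c$ and $\pi$ are small enough. \qed

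\subsection{Proof of Proposition \ref{pr:free}}

Choose a large interval $I$ on which (H1) fails or, for the second assertion, on which $\eta$ is not exponential. Take the instance of Section \ref{appA2} before replication, and write $\gamma=(1,v)$. Let $\ell^*$ be the maximum of $\ell_3$ over the cube $[0,1]^{d-1}$. Choose a rational $\zeta>0$ of polynomial length such that moving a point of the cube by at most $2\zeta$ in the supremum norm changes $\ell_3$ by at most $\e_0/3$.

For each coordinate $v_l$, add two cured subjects with indices $W(v_l-1-\zeta)/\zeta$ and $W(-v_l-\zeta)/\zeta$. Add also $n$ cured subjects with index $-W$. The new profile log-likelihood $\ell'$ satisfies $\ell'\le\ell_3$ everywhere. On the cube all the new indices are at most $-W$, so there
\[
\ell'\ge\ell_3-n(n+2d)W^{-a}/\eta_-,\qquad \ell_3\ge-n\log(n\eta_+/\eta_-).
\]
At distance more than $2\zeta$ from the cube, some new index is at least $W$. All the terms of $\ell'$ are nonpositive and the last event is fixed, so at such points $\ell'\le\log(\eta_+W^{-a})$.

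We can therefore take $\log W$ of polynomial size so that every $(\e_0/3)$-maximizer of $\ell'$ lies within $2\zeta$ of the cube and satisfies $\ell_3\ge\ell^*-2\e_0/3$. Its projection on the cube is an $\e_0$-NPMLE of the original instance. We conclude by replication, as in Section \ref{appA2}. \qed

\subsection{Proof of Theorem \ref{th:model}}

Let $Q_\gamma(t)=E[\eta(\gamma^TX)\ind\{Y\ge t\}]$ and $\bar\ell(\gamma)=E[\delta\{\Gamma(\gamma^TX)-\log Q_\gamma(Y)\}]$. For $u<v$ and $s\in[0,1]$, define
\[
\Psi_{u,v,s}(\gamma)=\frac1n\sum_{i=1}^n\big\{s\,\ind\{Y_i>v\}\eta(\gamma^TX_i)-\delta_i\ind\{u<Y_i\le v\}\big\}X_i .
\]
The next statement does not require monotonicity.
\begin{quote}
{\bf (B.4)} Assume (H2), (H3) and $n\ge D^\kappa$. For $\gamma\in B$,
\begin{equation}\label{margin}
c\var(\Delta_\gamma)\le\bar\ell(\gamma_0)-\bar\ell(\gamma)\le\kappa\var(\Delta_\gamma).
\end{equation}
Moreover, on an event $\Omega$ of probability at least $1-1/n$, uniformly in all arguments,
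\[
|n^{-1}\{\ell_3(\gamma)+m\log n\}-\bar\ell(\gamma)|\le n^{-1/3},\qquad
|\Psi_{u,v,s}(\gamma)-E\Psi_{u,v,s}(\gamma)|\le n^{-1/3}/D,
\]
and $\ell_3$ is strongly concave with modulus $cn/D$ on $\{\gamma\in B:|\gamma-\gamma_0|\le cD^{-4}\}$.
\end{quote}
Together with (H3), this shows that on $\Omega$, for any $\e>0$, every $\e$-NPMLE satisfies
\begin{equation}\label{local}
|\gamma-\gamma_0|^2\le\kappa D(\e/n+n^{-1/3}).
\end{equation}

\paragraph{Proof of (i).} After replacing $\eta(t)$ by $\eta(-t)$ and $X$ by $-X$ if necessary, $\eta$ is nondecreasing. Then $\Psi_{u,v,s}$ is the gradient of a convex function. Its second derivative along a segment of $B$, parametrized by $[0,1]$, is at most $|I|^2\max|\eta'|$. Hence $O(n)$ steps of the Frank--Wolfe method \citep{jaggi13} produce $\gamma\in B$ with
\begin{equation}\label{fw}
\Psi_{u,v,s}(\gamma)^T(\gamma-\gamma')\le1/n\qquad\text{for all }\gamma'\in B .
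\end{equation}
The algorithm computes such a candidate for every $s\in\{1/n,2/n,\dots,1\}$ and for each of the $O(n^2)$ ways in which $(u,v]$ can cut the ordered sample. It keeps a candidate $\check\gamma$ with the largest value of $\ell_3$, up to an error of one. It then applies the ellipsoid method to $\ell_3$ on the intersection of $B$ with the cube of centre $\check\gamma$ and half-side $1/\lceil n^{1/20}\rceil$.

We show that this succeeds on $\Omega$. Cut $(0,\tau]$ into $J=\lceil n^{1/6}\rceil$ intervals, on each of which $\theta_0F_0$ increases by $s_0=\theta_0/J$. One of them, $(u,v]$, has $P(u<Y\le v)\le1/J$. Write $\eta_\gamma=\eta(\gamma^TX)$. Under (H2),
\[
E[\delta\ind\{u<Y\le v\}|X]=\eta_{\gamma_0}\int_u^vP(Y\ge t|X)\,\theta_0\,dF_0(t).
\]
The integral lies between $s_0P(Y>v|X)$ and $s_0P(Y>u|X)$, and $P(Y>v|X)\ge c$. As $\eta$ is nondecreasing and Lipschitz, $(\eta_\gamma-\eta_{\gamma_0})(\gamma-\gamma_0)^TX\ge c(\eta_\gamma-\eta_{\gamma_0})^2$. It follows that
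\[
E\Psi_{u,v,s_0}(\gamma)^T(\gamma-\gamma_0)\ge s_0\big\{cE(\eta_\gamma-\eta_{\gamma_0})^2-\kappa/J\big\},\qquad\gamma\in B.
\]
Consider the candidate for this window and for the grid value of $s$ nearest to $s_0$. By (\ref{fw}) and (B.4), the left side at this candidate is at most $\kappa n^{-1/3}$. Hence $\var(\Delta_\gamma)\le\kappa E(\eta_\gamma-\eta_{\gamma_0})^2\le\kappa n^{-1/6}$. By (B.4) this candidate is a $\kappa n^{5/6}$-NPMLE, and therefore so is $\check\gamma$.

By (\ref{local}), $\check\gamma$ and all global maximizers lie within $\kappa D^{1/2}n^{-1/12}$ of $\gamma_0$. For $n\ge D^\kappa$, the final cube thus contains the global maximizers, and its intersection with $B$ lies in the region of strong concavity. So the last step returns an $\e$-NPMLE. Strong concavity also gives the distance bound stated after the theorem.

\paragraph{Proof of (ii).} By \citet{vv86}, $\mathrm{RP}=\mathrm{NP}$ if a randomized polynomial algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable formula. Write such a formula with NAND gates. For $x,y,z\in\{0,1\}$, the equation $x+y+2z-w=2$ has a solution $w\in\{0,1\}$ exactly when $z=\mathrm{NAND}(x,y)$, and this solution is unique. Add the equation that sets the output to one. We obtain a system $a_l^Tv=b_l$ with integer coefficients and $|a_l|_1\le5$, which has a unique solution $v^*\in\{0,1\}^{d-1}$.

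Since $\eta$ is not monotone, all values in some open interval are taken at least twice in the interior of $I$. The critical values of $\eta$ form a compact null set. Hence there are a rational $y_0$ and two consecutive interior solutions $t_1<t_2$ of $\eta(t)=y_0$ at which $\eta'\ne0$. They can be approximated by bisection. Fix a rational $\zeta\in(0,1/10]$ such that the closed intervals of radius $(8+2(t_2-t_1))\zeta$ around $t_1$ and $t_2$ lie in $I$ and contain no zero of $\eta'$.

Let $t_1',t_2'$ be rational numbers within $n^{-2}$ of $t_1,t_2$, with $n$ large. Take $B=\{1\}\times[-\zeta,1+\zeta]^{d-1}$. Let $X$ be uniform on a list of vectors whose indices at $\gamma=(1,v)$ are
\[
t_1',\qquad t_1'+(t_2'-t_1')v_i\ \ (\text{one for each }i),\qquad t_1'+\zeta(a_l^Tv-b_l)\ \ (\text{one for each }l).
\]
Take $\gamma_0=(1,v^*)$, $\theta_0=1$, $F_0$ uniform on $[0,1]$ and $C=2$. Then (H2) holds.

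To check (H3), we claim that $\max|\Delta_\gamma|\ge c|v-v^*|_\infty$, the maximum being over the list. If $|v-v^*|_\infty\le\zeta$, this follows from the second family, since $\eta'$ does not vanish near $t_1$ and $t_2$. If some $v_i$ is at distance more than $\zeta$ from $\{0,1\}$, the second family gives $\max|\Delta_\gamma|\ge c$, since $\eta\ne y_0$ on $(t_1,t_2)$. Otherwise $v$ is within $\zeta$ of a binary vector other than $v^*$. Then $1/2\le|a_l^Tv-b_l|\le4$ for some $l$, and the third family gives $\max|\Delta_\gamma|\ge c$. This proves the claim. As $\Delta_\gamma=0$ at the first vector, $\var(\Delta_\gamma)$ is at least $\max\Delta_\gamma^2$ divided by twice the length of the list. So (H3) holds with $D$ polynomial in the length of the formula and independent of $n$.

At $\gamma_0$, every relative risk equals $y_0+O(n^{-2})$. The sample can therefore be simulated without knowing $v^*$, up to total variation $O(1/n)$, by giving all subjects the relative risk $y_0$. Take for $n$ a sufficiently large power of $D$. By (\ref{local}), on $\Omega$ every $n^{1-\alpha}$-NPMLE is within $1/4$ of $\gamma_0$. Rounding the output of an algorithm as in (ii) would give $v^*$ with probability at least $2/3-O(1/n)\ge1/2$. \qed

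\section{Proof of the auxiliary statements (B.1) to (B.4)}\label{appB}

\paragraph{Proof of (B.1):}
For an interval $\mathcal J=\{a,\dots,b\}$ of the plan and $k\in\mathcal J$, let $U_k=S_k-S_b$. Put
\[
\Phi_{\mathcal J}=\sum_{k\in\mathcal J}(\log\lambda_k-\lambda_kU_k)-\Lambda_{a-1}U_a .
\]
In $\sum_k\lambda_kS_k$, the coefficient of $\eta(\gamma^TX_i)$ is $\sum_{k:\,i\in R_k}\lambda_k$. If $i\in R_a\setminus R_b$ for some interval, which is then unique, this contribution is accounted for exactly by $\Phi_{\mathcal J}$. Otherwise the coefficient is a sum over whole intervals, so it is a nonnegative constant on the polytope. As $\Gamma$ and $-\eta$ are concave, $L-\sum_{\mathcal J}\Phi_{\mathcal J}$ is concave. It remains to treat each $\Phi_{\mathcal J}$.

Let dots denote derivatives along a line in the polytope. Since $\Lambda_{a-1}$ is constant,
\begin{equation}\label{second}
\ddot\Phi_{\mathcal J}=-\sum_{k\in\mathcal J}\Big(\frac{\dot\lambda_k}{\lambda_k}+\lambda_k\dot U_k\Big)^2
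+\sum_{k\in\mathcal J}\lambda_k^2\dot U_k^2-\sum_{k\in\mathcal J}\lambda_k\ddot U_k-\Lambda_{a-1}\ddot U_a .
\end{equation}
Only the second sum is positive. With $x_i=\dot\gamma^TX_i$, we have $\dot U_k=\sum\eta'_ix_i$ and $\ddot U_k=\sum\eta''_ix_i^2$, where the sums run over $R_k\setminus R_b$ and the derivatives of $\eta$ are taken at $\gamma^TX_i$. In particular $0\le\ddot U_k\le\ddot U_a$. The Cauchy--Schwarz inequality gives $\dot U_k^2\le\rho(r_k-r_b)\ddot U_k$. As $\lambda_k\le2/(\eta_-r_k)$,
\begin{equation}\label{cs}
\lambda_k^2\dot U_k^2\le\frac{r_k-r_b}{q\,r_k}\,\lambda_k\ddot U_k .
\end{equation}

For kind (a), the fraction in (\ref{cs}) is at most one, so the second sum in (\ref{second}) is at most the third.

For kind (b), (\ref{cs}) bounds the second sum by $q^{-1}(\Lambda_b-\Lambda_{a-1})\ddot U_a\le\Lambda_{a-1}\ddot U_a$.

For kind (c), the model is $\mathcal P_3$ and $r_k=|R_k|$. Let $y_i=|\eta'_ix_i|$ on $R_a\setminus R_b$, and $y_i=0$ elsewhere. Give $\{1,\dots,n\}$ the uniform law. The set $R_k$ is an atom of the $\sigma$-field generated by $R_1,\dots,R_k$, and it contains the subject of event $k$. Hence the mean of $y$ over $R_k$ is at most the martingale maximal function of $y$ at that subject. These subjects are distinct, so Doob's $L^2$ inequality yields
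\[
\sum_{k\in\mathcal J}\lambda_k^2\dot U_k^2\le\frac4{\eta_-^2}\sum_{k\in\mathcal J}\Big(\frac1{|R_k|}\sum_{i\in R_k}y_i\Big)^2
\le\frac{16}{\eta_-^2}\sum_iy_i^2\le\Lambda^*\ddot U_a\le\Lambda_{a-1}\ddot U_a .
\]
In all three cases $\ddot\Phi_{\mathcal J}\le0$. \qed

\paragraph{Preliminaries to (B.2) and (B.3):}
In both constructions every index has the form $t$ or $t\pm z_l$, with $t$ rational and interior to $I$, and the members of $R_m$ are fixed. Regard $G$ as a function of $(z,\omega)$. Its derivatives up to order three are polynomially bounded in $n$ for $\omega\ge\eta_-$.

In $\mathcal P_3$ we have $f=G(\cdot,S_m)$ with $S_m$ constant, so $H=G_{zz}$. In $\mathcal P_2$ the minimizer $\omega(z)$ lies in $[1,m]$, and there $G_{\omega\omega}=\sum_kT_k^{-2}\ge m^{-2}$. By the implicit function theorem, the derivatives of $f$ up to order three are polynomially bounded, and
\[
H=G_{zz}-G_{z\omega}G_{z\omega}^T/G_{\omega\omega}.
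\]
The value $\omega(0)$ is found by bisection, so $f(0)$, $g$ and $H$ are computable as required. Subtracting a positive semidefinite matrix of rank one loses at most one positive direction and no negative direction. After replacing $K$ by $K+1$, it therefore suffices in both models to find $K$ coordinates on which $G_{zz}$ is positive definite and $M$ on which it is negative definite, with margins that are inverse polynomial in $n$. Here $G_{zz}$ is evaluated at $z=0$ and at the value of $\omega$ proper to the model.

A \emph{pair at $t$} consists of two subjects with the same $(Y,\delta)$, where $Y<Y_{(m)}$, and with indices $t+z_l$ and $t-z_l$. No other subject uses the coordinate $z_l$. Since $G$ is even in $z_l$, row $l$ of $G_{zz}$ vanishes off the diagonal. The diagonal entry is
\begin{equation}\label{pair}
2\{\delta\,\Gamma''(t)-\eta''(t)\Lambda\},\qquad\text{where }\Lambda=\sum_{k:\,Y_{(k)}\le Y}1/T_k .
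\end{equation}

\paragraph{Proof of (B.2):}
We use $n_0=O(K+M)$ subjects at times $0,\dots,K$, described below. They include a fixed event at time $0$, and all pairs are placed at time $0$. We add $n_1$ fixed events at time $K+1$ and $n_1$ fixed cured subjects, where $n_1/n_0$ is a large integer constant. The required proportions then hold.

In both models $\omega\ge\eta_-n_1$, by (\ref{omega}), and $T_k\le n(1+\eta_+)$. Hence in (\ref{pair}) we have $c/n\le\Lambda\le n_0/(\eta_-n_1)$. So a censored pair at a given point with $\eta''(t)\ne0$ yields an entry with the sign of $-\eta''(t)$ and of size at least $c/n$. An uncensored pair at a given point with $\Gamma''(t)\ne0$ yields an entry with the sign of $\Gamma''(t)$ and of size at least $c$, provided that $n_1/n_0$ is large enough.

There is a rational interior point at which $\eta''/\eta-\Gamma''=\Gamma'^2>0$. At this point $\eta''>0$ or $\Gamma''<0$, and $M$ pairs of the appropriate sort give the negative directions. If $\eta''<0$ or $\Gamma''>0$ somewhere, $K$ pairs give the positive directions in the same way.

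In the remaining case $0\le\eta''\le\eta'^2/\eta$ on $I$. Then $|\eta''|\le\kappa|\eta'|$. Since $\eta$ is not constant, Gronwall's lemma shows that $\eta'$ has no zero. Since (H1) fails, $\eta''$ has a zero. At each time $k=1,\dots,K$, place a fixed event and a censored subject with index $t+z_k$. On these coordinates, the quadratic form of $G_{zz}$ is the sum over all events of $(\dot T/T)^2-\ddot T/T$, which is at least
\[
\frac{\min\eta'^2}{n^2(1+\eta_+)^2}\sum_{k=1}^K\Big(\sum_{l=k}^Kz_l\Big)^2-\frac{n\,\eta''(t)}{\eta_-}|z|^2 .
\]
Each $z_k$ is a difference of consecutive tail sums, so the sum of squares is at least $|z|^2/4$. The form is thus at least $cn^{-2}|z|^2$ if $\eta''(t)$ is below a small multiple of $n^{-3}$. As $\eta''$ is Lipschitz and has a zero, such a point $t$ is found by searching the interior points of a grid with mesh of order $n^{-3}$. \qed

\paragraph{Proof of (B.3):}
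There is a rational interior point $t$ with $\Gamma''(t)<0$. All indices will equal $t$ at $z=0$, and the derivatives of the link are evaluated at $t$. We may assume $M\ge2/\eta_-$. Let $\mu\ge4$ be a large integer constant, and put $n_k=2M\mu^{K+1-k}$ for $k=1,\dots,K+1$.

At time $k\le K$, place $M$ fixed events and a group of $n_k-n_{k+1}-M$ censored subjects with index $t+z_k$. At time $K+1$, place $M$ censored pairs. At time $K+2$, place one fixed event. For $\mathcal P_2$ only, double the sample size by adding fixed cured subjects. Exactly $n_k$ subjects have times in $[k,K+1]$. Moreover $n\le6M\mu^K$ and $\pi_2\ge\mu^{-K}/6$.

In $\mathcal P_3$ we have $\omega=\eta(t)$. In $\mathcal P_2$ the events before the last one have total mass at most $\sum_{k\le K}M/(\eta_-n_k)\le1/2$ for large $\mu$, so $\omega\le2$. This is the point at which the Lagrange multiplier cancels the cured subjects from the denominators. In both models, $\omega\le M\eta(t)$.

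By (\ref{pair}) and (H1), the pairs give $M$ negative directions with margin $c/n$. Consider now a direction $(z_1,\dots,z_K)$ and an event at time $k\le K$. Its denominator $T$ is the sum of $\omega$ and of $n_k$ terms. Pick one of these summands with probability proportional to its value at the origin. Let $Z_k=z_l$ if it belongs to group $l$, and $Z_k=0$ if it belongs to no group. The second derivative of $-\log T$ in our direction is
\[
\Gamma'^2(EZ_k)^2-(\eta''/\eta)EZ_k^2=|\Gamma''|\,EZ_k^2-\Gamma'^2\var(Z_k).
\]
The summand lies outside group $k$ with probability at most $(n_{k+1}+2M)/n_k\le2/\mu$. It lies in group $l>k$ with probability at most $\mu^{k-l}$. Hence $EZ_k^2\ge z_k^2/2$ and
\[
\var(Z_k)\le E(Z_k-z_k)^2\le\frac4\mu z_k^2+2\sum_{l>k}\mu^{k-l}z_l^2 .
\]
Summing over the events, the quadratic form of $G_{zz}$ is at least $M(|\Gamma''|/2-8\Gamma'^2/\mu)|z|^2$. For large $\mu$ this is at least $c|z|^2$. \qed

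\paragraph{Proof of (B.4):}
For $t\le\tau$, let $E_t$ denote expectation under the law of $X$ reweighted by $\eta(\gamma_0^TX)P(Y\ge t|X)/Q_{\gamma_0}(t)$. Under (H2),
\[
\bar\ell(\gamma_0)-\bar\ell(\gamma)=\int_0^\tau\big\{\log E_te^{\Delta_\gamma}-E_t\Delta_\gamma\big\}Q_{\gamma_0}(t)\,\theta_0\,dF_0(t).
\]
The term in braces equals $\int_0^1(1-s)\var_{t,s}(\Delta_\gamma)\,ds$, where the variance is taken after a further reweighting proportional to $e^{s\Delta_\gamma}$. All these weights, and $Q_\gamma(t)$ itself, lie in $[c,\kappa]$. This proves (\ref{margin}).

Consider functions of one observation of the form $\varphi_\gamma(X,Y,\delta)\ind\{Y\in\mathcal I\}$, where $\mathcal I$ is an interval and $\varphi_\gamma$ is bounded by $D^\kappa$ and $D^\kappa$-Lipschitz in $\gamma$. The box $B$ has a $(1/n)$-net with at most $(\kappa Dn)^d$ points. Apply the Vapnik--Chervonenkis inequality for intervals, with bounded weights, at each point of the net. With probability at least $1-1/n$, the empirical means are then uniformly within $D^\kappa(n^{-1}\log n)^{1/2}$ of their expectations, simultaneously for $O(d^2)$ such families.

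We apply this to the coordinates of $\delta X$ and $\eta(\gamma^TX)X$, and to the partial derivatives in $\gamma$ of orders zero to two of $\eta(\gamma^TX)$, $\delta\Gamma(\gamma^TX)$ and $\delta\log Q_\gamma(Y)$. All events occur in $[0,\tau]$, where $Q_\gamma\ge c$. For $n\ge D^\kappa$ we obtain the two stated bounds, and also $\|n^{-1}\nabla^2\ell_3-\nabla^2\bar\ell\|\le n^{-1/3}$ on $B$.

Finally, $\gamma_0$ is in the relative interior of $B$. So (\ref{margin}) and (H3) show that $\nabla^2\bar\ell(\gamma_0)\le-c/D$ on the directions of $B$. The third derivative of $\bar\ell$ has norm at most $\kappa D^3$, and the strong concavity follows. \qed

\section{A technical lemma on satisfiability}\label{appC}

\begin{lemma}\label{le:red}
Suppose that we are given a 3-SAT formula with at most $Kb$ variables and $s$ clauses, and a template of type $(2K+1,2K+s+1)$ and size $V$. In time $(V2^b)^\kappa$ one can construct a number $\e_0\ge(V2^b)^{-\kappa}$ and an instance with the same $(Y_i,\delta_i)$ and with $B=\{1\}\times[0,1]^{d-1}$, having the following property. Satisfiability can be decided in time $(V2^b)^\kappa$ from any $\e_0$-NPMLE, and also from any approximation of $\max_B\ell_j$ within $\e_0$.
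\end{lemma}

\begin{proof}
We first encode the formula by a quadratic function with few positive squares. Split the variables into $K$ groups of $b$, adding dummy variables if needed. Number the assignments of each group by $i=0,\dots,2^b-1$. Let $v$ collect variables $p_{ki}\in[0,1]$, one for each group and assignment, and $\sigma_l\in[0,1]$, one for each clause. For each literal of clause $l$, add up the $p_{ki}$ over the assignments of its group that make it true, and let $u_l$ be the total over the literals. Put
\[
\psi(v)=-\sum_k\sum_{i<i'}(i-i')^2p_{ki}p_{ki'}-\sum_k\Big(\sum_ip_{ki}-1\Big)^2-\sum_l(u_l-1-2\sigma_l)^2 .
\]
All terms are nonpositive on the cube. If the formula is satisfiable, point masses at a satisfying assignment, with $\sigma_l=(u_l-1)/2$, give $\psi=0$.

Conversely, suppose that $\psi(v)\ge-1/100$, and write $P_{kr}=\sum_ii^rp_{ki}$, with $0^0=1$. Then $P_{k0}\ge0.9$, $u_l\ge0.9$ and
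\[
P_{k0}\big(P_{k0}-\max_ip_{ki}\big)\le P_{k0}^2-\sum_ip_{ki}^2\le0.02 .
\]
In each group, choose an assignment of largest weight. The others have total weight at most $1/45$. A clause violated by the chosen assignments would have $u_l\le3/45$, so they satisfy the formula.

The identity
\[
-\sum_{i<i'}(i-i')^2p_{ki}p_{ki'}=P_{k1}^2+\Big(\frac{P_{k0}-P_{k2}}2\Big)^2-\Big(\frac{P_{k0}+P_{k2}}2\Big)^2
\]
shows that $\psi(v)=y(v)^T\Sigma\,y(v)$. Here $\Sigma$ is diagonal, with $2K$ entries $+1$ and $2K+s$ entries $-1$. The map $y$ is rational and affine, and $|y|\le(V2^b)^\kappa$ on the cube.

We now realize $\psi$ inside the likelihood. Let $\xi>0$ be a small rational number, and compute accurate rational approximations $\tilde g$ and $\tilde H$ of $g$ and $H$, with $\tilde H$ symmetric. Restrict the quadratic form of $\tilde H$ to a hyperplane orthogonal to $\tilde g$. By Cauchy's interlacing theorem, the restriction has $2K$ eigenvalues $\ge1/(2V)$ and $2K+s$ eigenvalues $\le-1/(2V)$. Diagonalize it numerically and rescale the corresponding eigenvectors. In time polynomial in $V/\xi$, this gives a rational matrix $A$ with
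\[
\|A\|\le3\sqrt V,\qquad|A^Tg|\le\xi^2,\qquad\|A^THA/2-\Sigma\|\le\xi .
\]
Set $z(v)=\xi Ay(v)$. If $|z(v)|\le1/V$, Taylor's formula gives
\[
|f(z(v))-f(0)-\xi^2\psi(v)|\le\xi^3\big(|y|+|y|^2+27V^{5/2}|y|^3\big).
\]
We can choose $\xi\ge(V2^b)^{-\kappa}$ so that, on the whole cube, $|z(v)|\le1/V$ and the right side is at most $\xi^2/400$. Each index $t_i+w_i^Tz(v)$ is a rational linear function of $\gamma=(1,v)$. This defines the covariates of the new instance, for which $\ell_j(\gamma)=f(z(v))$.

Take $\e_0=\xi^2/600$. If the formula is satisfiable, then $\max_B\ell_j\ge f(0)-\xi^2/400$. Every $\e_0$-NPMLE then has $\psi\ge-1/100$, and so yields a satisfying assignment, which can be checked. If the formula is not satisfiable, then $\psi<-1/100$ on the cube and $\max_B\ell_j\le f(0)-3\xi^2/400$. The two bounds on the maximum differ by $3\e_0$, and $f(0)$ can be computed to any inverse polynomial accuracy. This proves both assertions.
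\end{proof}

\end{document}
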